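# Experiments, Frequencies and Controller Order: Limits of the Frequency-Domain Willems' Lemma in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-domain version of Willems' fundamental lemma allows experiments to be traded for frequencies, and it allows data to be collected under feedback. We determine how far these two features can be combined for noise-free steady-state data. We ask for injected multisines that guarantee the lemma's rank condition, with horizon $L$, for every controllable plant with $n_x$ states, $n_u$ inputs and $n_y$ outputs, and for every stabilizing controller in a given class that has no pole at an excited frequency. If the controller is otherwise unrestricted, such a design with $E$ experiments exists if and only if $E\geqslant\min\{n_u,n_y+1\}$. For $n_y\geqslant n_u$, we also treat two restricted classes. For controllers of order at most $n_c$, we characterize all such designs and find their least number of frequencies. Their least number of data columns is $n_u(L+n_x)+(n_u-E)n_c$ for $E\leqslant n_u$. For controllers of any order whose complementary sensitivity is bounded by $\delta<1$, we find a phase transition. If $\delta^2<E/n_u$, then $n_u(L+n_x)$ frequencies suffice. If $E/n_u$ stays a fixed amount below $\delta^2$, the number needed is exponential in $n_u$, and we determine the exponent when $L+n_x$ is subexponential.

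## I. Introduction

Willems' fundamental lemma [1] turns a sufficiently rich record of a controllable linear time-invariant (LTI) system into a parametrization of all its trajectories of a given length. It underlies data-enabled predictive control [2] and extends to several records [3]. Meijer, Scheres, Nouwens, Dolk and Heemels [4] proved a version for steady-state frequency-domain data and built the predictive controller FreePC on it.

Two features of [4] motivate this paper. First, the number $E$ of experiments may be smaller than the number $n_u$ of inputs, provided that more frequencies are excited. Second, the data may be recorded while a controller stabilizes the plant, as unstable plants require. However, the hypothesis in [4] concerns the *plant input*. Under feedback, the experimenter chooses only an *injected signal*, which reaches the plant through an unknown sensitivity function. The closed-loop case study in [4] uses $E=n_u$, as is customary for multivariable frequency-response measurements [5]. It leaves open what can be guaranteed with fewer experiments.

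The closest earlier work concerns open-loop, time-domain data. Following [6], Shakouri, van Waarde and Camlibel [7] call an input *universal* if it gives sufficiently rich data for every controllable plant, and they prove that this is equivalent to persistence of excitation. We borrow this notion, as well as their idea of building a plant from an annihilator of the input. Prior knowledge of the plant is treated in [8], and guarantees for almost all single-input single-output plants in [9]. Spanning all *periodic* trajectories of a given period takes $n_u$ experiments [10]. That requirement involves every direction at every frequency and leaves no trade-off.

Closed-loop informativity has also been studied in prediction-error identification [11]–[13]. There, noise excites the plant through the controller, and a higher controller order reduces the external excitation needed. For noise-free steady-state data, we find that a higher order increases it.

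Our contributions concern designs that are universal for a class of feedback loops. We give

- (a) a necessary and sufficient condition on the injected signal for controllers of order at most $n_c$ (Theorem 1);
- (b) the exact trade-off between experiments, frequencies and controller order (Theorem 2);
- (c) the exact number of experiments for which some design works regardless of the controller (Theorem 3);
- (d) a transition from linearly to exponentially many frequencies when the complementary sensitivity, rather than the controller order, is bounded (Theorem 4).

The necessity in (a), and the results (b) and (d), assume $n_y\geqslant n_u$. All lower bounds concern guarantees over a class, so a design that violates them may still work for a particular loop.

Section II recalls the frequency-domain lemma, and Section III states the problem. Sections IV and V treat controllers of bounded and unbounded order, respectively. Section VI concludes, and the Appendix contains the proofs.

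## II. Preliminaries

### A. Basic notation

We write $\mathbb T$ for the unit circle, $j$ for the imaginary unit, $X^*$ for the entrywise conjugate of $X$, and $\mathbf e_i$ for the $i$-th unit vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is its maximum over $\mathbb T$. Let $W_t(z)=[1\ z\ \cdots\ z^{t-1}]^\top$. The notation $[M_\zeta]_{\zeta\in\mathcal Z}$ places matrices side by side. The degree of a polynomial row is the largest degree of its entries, and the row *vanishes* at a point if all its entries do. Stable means that all eigenvalues lie in the open unit disc.

### B. Designs and persistence of excitation

**Definition 1.** A *design* with $E$ experiments consists of a finite set $\mathcal Z\subset\mathbb T$ of *lines*, closed under conjugation, and nonzero matrices $\hat D_\zeta\in\mathbb C^{n_u\times E}$, $\zeta\in\mathcal Z$, with $\hat D_{\zeta^*}=\hat D_\zeta^*$. Its *number of lines* and its *size* are
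$$N=|\mathcal Z|,\qquad \Gamma=\sum_{\zeta\in\mathcal Z}\operatorname{rank}\hat D_\zeta\leqslant EN .$$

Experiment $e$ uses the real multisine $d_k=\sum_\zeta\zeta^k\hat D_\zeta\mathbf e_e$. The grid of $M$ frequencies in [4] has $N=2M-1$. We allow arbitrary lines, including $\zeta=-1$. The size counts the data columns, and hence the real coefficients in FreePC, that remain after redundant columns at each line are dropped.

As in [4], the design is *collectively persistently exciting* (CPE) of order $t$ if
$$\Psi_t=[W_t(\zeta)\otimes\hat D_\zeta]_{\zeta\in\mathcal Z}$$
has full row rank. A polynomial row $p$ *annihilates* the design if $p(\zeta)\hat D_\zeta=0$ for all $\zeta\in\mathcal Z$. Let $\mathcal A_t$ be the space of real annihilators of degree less than $t$. The left kernel of $\Psi_t$ is closed under conjugation and therefore has a real basis. Hence
$$\dim\mathcal A_t=n_ut-\operatorname{rank}\Psi_t\geqslant n_ut-\Gamma. \tag{1}$$

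### C. The frequency-domain Willems' lemma

Consider a real plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{2}$$
with $(A,B)$ controllable, dimensions $n_x,n_u,n_y\geqslant1$, and transfer function $H$. Fix a horizon $L\geqslant 1$ and put
$$\kappa=L+n_x .$$
Steady-state data are conjugate-symmetric families of matrices that satisfy $\zeta\hat X_\zeta=A\hat X_\zeta+B\hat U_\zeta$ and $\hat Y_\zeta=C\hat X_\zeta+D\hat U_\zeta$. We call them *informative* if
$$\Omega=\begin{bmatrix}\hat X_\zeta\\ W_L(\zeta)\otimes\hat U_\zeta\end{bmatrix}_{\zeta\in\mathcal Z}$$
has full row rank.

**Lemma 1** ([4, Theorem 2]). *If $\{\hat U_\zeta\}$ is CPE of order $\kappa$, then the data are informative.*

The input-output data matrix of [4] is the image of $\Omega$ under the map $(x_0,u_{[0,L-1]})\mapsto(u_{[0,L-1]},y_{[0,L-1]})$. Informative data therefore parametrize all input-output trajectories of length $L$. The converse holds when this map is injective, for instance when the plant is observable and $L\geqslant n_x$.

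## III. Problem setting

A *loop* consists of a plant (2) and a real controller
$$x^c_{k+1}=A_cx^c_k+B_cy_k,\qquad u_k=d_k-C_cx^c_k-D_cy_k, \tag{3}$$
with transfer function $K(z)=C_c(zI-A_c)^{-1}B_c+D_c$. The design specifies the injected signal $d$.

**Assumption 1.** The matrix $I+D_cD$ is invertible, the closed loop is stable, and $A_c$ has no eigenvalue in $\mathcal Z$.

The last condition excludes controllers that reject an injected tone through an internal model. Integral action is allowed if $1\notin\mathcal Z$. The controllers in all our counterexamples are themselves stable.

Let $S=(I+KH)^{-1}$ and $S_x=(zI-A)^{-1}BS$ be the stable transfer functions from $d$ to $u$ and to $x$. The recorded data are $\hat U_\zeta=S(\zeta)\hat D_\zeta$ and $\hat X_\zeta=S_x(\zeta)\hat D_\zeta$.

**Definition 2.** Fix $n_x,n_u,n_y$ and $L$. A design is *universal* for a class of loops if it yields informative data for every loop in the class that satisfies Assumption 1.

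The following example shows that the hypothesis of Lemma 1 cannot simply be moved from $u$ to $d$.

**Example 1.** Let $L=n_x=1$ and $n_u=2$, and take one experiment with $\hat D_\zeta=[\zeta^2\ \ 1]^\top$ on any $N\geqslant4$ lines. This design is CPE of order $\kappa=2$. Consider
$$x_{k+1}=2x_k+\begin{bmatrix}1&\tfrac12\end{bmatrix}u_k,\qquad y_k=x_k,$$
$$x^c_{k+1}=\tfrac12x^c_k+y_k,\qquad u_k=d_k-\begin{bmatrix}1/4\\1\end{bmatrix}x^c_k-\begin{bmatrix}5/2\\0\end{bmatrix}y_k .$$
The closed-loop characteristic polynomial is $z^2+\frac12$. Substitution shows that the steady state is $\hat X^c_\zeta=1$ and $\hat X_\zeta=\zeta-\frac12$. The second plant input is therefore identically zero, however many lines are used.

## IV. Willems' lemma in closed loop

### A. A necessary and sufficient condition

Treating the loop as one system suggests asking for CPE of order $\kappa+n_c$. This is sufficient, but the exact condition is weaker.

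**Definition 3.** A line $\zeta\in\mathcal Z$ is *saturated at depth $t$* if
$$\operatorname{im}\big(W_t(\zeta)\otimes I_{n_u}\big)\subseteq\operatorname{im}\Psi_t,$$
or, equivalently, if every $p\in\mathcal A_t$ vanishes at $\zeta$.

Thus, exciting further directions at a saturated line would not increase the rank of $\Psi_t$. This can be checked from the design alone.

**Theorem 1.** *Let $n_c\geqslant0$. If at least $\kappa$ lines of a design are saturated at depth $\kappa+n_c$, then the design is universal for the loops with controller order at most $n_c$. If $n_y\geqslant n_u$, this condition is also necessary.*

The condition has two extreme cases. If the design is CPE of order $\kappa+n_c$, then all its lines are saturated. If $\operatorname{rank}\hat D_\zeta=n_u$ at $\kappa$ lines, then these lines are saturated at every depth, and the controller order is irrelevant.

The plants constructed to prove necessity are observable. For $L\geqslant n_x$, Theorem 1 therefore also characterizes the designs that guarantee the input-output parametrization.

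### B. The trade-off between experiments and frequencies

**Theorem 2.** *Let $n_y\geqslant n_u$ and $1\leqslant E\leqslant n_u$. Among designs with $E$ experiments that are universal for the loops with controller order at most $n_c$, the least size is*
$$\Gamma^\star=n_u\kappa+(n_u-E)\,n_c, \tag{4}$$
*and the least number of lines is*
$$N^\star=\begin{cases}\left\lceil\dfrac{n_u\kappa+\max\{n_u-E,\,E\}\,n_c}{E}\right\rceil,&E<n_u,\\[2mm] \kappa,&E=n_u.\end{cases} \tag{5}$$
*If $n_x\geqslant n_u$, then (4) remains the least size when only strictly proper plants are considered.*

For $n_c=0$, we recover the open-loop trade-off $EN\geqslant n_u\kappa$. By (4), each omitted experiment costs one data column per controller state. By (5), the controller costs $n_c$ extra lines throughout the range $n_u/2\leqslant E<n_u$, and this cost disappears only with the last experiment. The two minima need not be attained by the same design.

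**Remark 1** (A known controller). Knowing the controller does not remove the obstruction in general. Let $\Lambda\subset(-1,1)$ have $2(\kappa+n_c)$ elements, and fix the controller $[(z-\lambda)^{-1}I_{n_u}]_{\lambda\in\Lambda}$. It has order $n_u|\Lambda|$ and acts on that many plant outputs. Any design that is universal for the loops with this one controller satisfies the condition of Theorem 1; see Appendix C.

## V. Controllers of unbounded order

### A. The number of experiments

If there are few outputs, fewer than $n_u$ experiments can make the controller irrelevant.

**Theorem 3.** *A design with $E$ experiments that is universal for all loops exists if and only if*
$$E\geqslant\min\{n_u,\,n_y+1\}.$$
*For smaller $E$ and every design, there are a loop with all closed-loop poles at the origin and a real unit vector $v$ such that $v^\top\hat U_\zeta=0$ for all $\zeta\in\mathcal Z$.*

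### B. Bounded complementary sensitivity

One may hope to recover the open-loop trade-off when the feedback is weak. For $0<\delta<1$, consider the loops, with controllers of any order, that satisfy
$$\|I-S\|_\infty\leqslant\delta .$$
Let $N_\delta$ be the least number of lines of a design with $E$ experiments that is universal for this class. Define
$$\mathrm{KL}(\alpha\,\|\,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta},\qquad 0\log0=0 .$$

**Theorem 4.** *Let $n_y\geqslant n_u$, $1\leqslant E<n_u$, $\alpha=E/n_u$ and $0<\delta<1$.*

1. *If $\delta^2<\alpha$, then $N_\delta\leqslant n_u\kappa$. If, in addition, $E$ divides $n_u$, then $N_\delta=n_u\kappa/E$.*
2. *If $\delta^2>\alpha$, then*
$$N_\delta\geqslant\exp\Big(\frac{n_u}2\,\mathrm{KL}(\alpha\,\|\,\delta^2)\Big). \tag{6}$$
3. *Fix $\delta$, and let $n_u\to\infty$ with $\alpha\to\alpha_0\in[0,\delta^2)$ and $\log\kappa=o(n_u)$. Then*
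$$\frac{\log N_\delta}{n_u}\to\frac12\,\mathrm{KL}(\alpha_0\,\|\,\delta^2).$$

For example, take $20$ inputs, $20$ outputs and one experiment. The open-loop count of $20\kappa$ lines suffices for $\delta=0.22$, whereas more than $10^6$ lines are needed for $\delta=0.9$. The loops behind (6) cancel one direction of the plant input completely, so the input-output parametrization fails for every $L$. Their controllers may have very high order, which Theorem 2 shows to be unavoidable.

## VI. Conclusions

We determined what it takes to guarantee the frequency-domain Willems' lemma when the excitation is injected into a feedback loop. The controller can be ignored exactly when $\min\{n_u,n_y+1\}$ experiments are available. With fewer experiments and $n_y\geqslant n_u$, the required amount of data grows linearly with the controller order. A bound $\delta$ on the complementary sensitivity can replace a bound on the order at little cost if $\delta^2<E/n_u$. Above this threshold, the cost becomes exponential in $n_u$. The exact counts for $n_y<n_u$ and the effect of noise remain open.

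## Appendix

Throughout, we write $m=n_u$, $n=n_x$, $\bar\kappa=\kappa+n_c$ and $a(z)=\det(zI-A)$. Plants with fewer than $n_y$ outputs are padded with zero outputs, and designs with fewer than $E$ columns are padded with zero columns. For a strictly proper controller, the closed-loop characteristic polynomial is
$$a(z)\det(zI-A_c)\det\big(I+K(z)H(z)\big). \tag{7}$$

### A. Uninformative data

Suppose that the data are not informative. By conjugate symmetry, there are a real row $\xi$ and a real polynomial row $\eta$ of degree less than $L$, not both zero, such that
$$\xi\hat X_\zeta+\eta(\zeta)\hat U_\zeta=0\qquad(\zeta\in\mathcal Z). \tag{8}$$
Put $r=a\cdot\big(\xi(zI-A)^{-1}B+\eta\big)$, which is a polynomial row. If $r=0$, then $\eta=0$, and $\xi=0$ by controllability. Multiplying (8) by $a(\zeta)$ and using $a(\zeta)\hat X_\zeta=\operatorname{adj}(\zeta I-A)B\hat U_\zeta$, we obtain
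$$r\neq0,\qquad\deg r<\kappa,\qquad r(\zeta)\hat U_\zeta=0\quad(\zeta\in\mathcal Z). \tag{9}$$
In particular, Lemma 1 holds for arbitrary sets of lines.

### B. Building a loop from an annihilator

The next lemma realizes an annihilator as a stable system and then splits that system into a plant and a controller. The splitting uses a controlled invariant subspace, in the sense of geometric control [14].

**Lemma 2.** *Let $p\neq0$ be a real polynomial row with $m$ entries and $\deg p<\bar\kappa$. Suppose that the greatest common divisor $g$ of its entries has degree $b<\kappa$. Put $\nu=\max\{0,\deg p-\kappa+1\}\leqslant n_c$. Then there is a stable loop with the following properties.*

- *The plant is controllable and observable, with $n$ states, $m$ inputs and $m$ outputs.*
- *The controller is stable and strictly proper, and has order $\nu$.*
- *Every design annihilated by $p$ yields uninformative data.*

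*If $n\geqslant m$, and $b=0$ or $\nu=0$, the same holds with "strictly proper" in place of "observable".*

*Proof.* **Step 1: the closed loop.** Fix a set $\Lambda\subset(-1,1)$ of $2\bar\kappa$ points. Choose $w_0\in\mathbb R^m$ with $\deg(pw_0)=\deg p$. Choose a real monic polynomial $q$ of degree $n+\nu$ that is coprime to $pw_0$ and whose roots lie in the open unit disc and outside $\Lambda$. The observer canonical form gives
$$p(z)/q(z)=\bar\xi(zI-F)^{-1}G+\bar\eta(z),\qquad\det(zI-F)=q(z), \tag{10}$$
where $\bar\eta$ is a polynomial row of degree less than $L$. Since $pw_0$ and $q$ are coprime, $(F,Gw_0)$ is controllable. The closed loop will be $\chi_{k+1}=F\chi_k+Gd_k$.

**Step 2: two subspaces.** Let $J=[Gw_0\ \ FGw_0\ \cdots\ F^{n-1}Gw_0]$, which has rank $n$, and let
$$\mathcal V=\operatorname{span}\{(\lambda I-F)^{-1}Gw:\ \lambda\in\Lambda,\ w\in\mathbb R^m,\ p(\lambda)w=0\}.$$
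We claim that
$$\operatorname{im}J+\mathcal V=\mathbb R^{n+\nu}. \tag{11}$$
This is clear for $\nu=0$. Let $\nu\geqslant1$, so that $\deg p=\kappa+\nu-1$.

Let a row $\theta$ annihilate $\mathcal V$, and put $\tilde p=q\,\theta(zI-F)^{-1}G$. This polynomial row has degree less than $n+\nu$. For $\lambda\in\Lambda$ we have $\ker p(\lambda)\subseteq\ker\tilde p(\lambda)$. The $2\times2$ minors formed from $p$ and $\tilde p$ therefore vanish on $\Lambda$. Their degrees are less than $2\bar\kappa$, so they vanish identically. Because the entries of $p/g$ are coprime,
$$\tilde p=\phi\,p/g\quad\text{for a scalar polynomial }\phi. \tag{12}$$
If $\phi\neq0$, then $\deg(\tilde pw_0)\geqslant\deg p-b\geqslant\nu$. If also $\theta J=0$, then $\tilde pw_0/q=O(z^{-n-1})$ at infinity, so $\deg(\tilde pw_0)\leqslant\nu-1$. Hence $\theta J=0$ forces $\tilde p=0$, and then $\theta=0$ by controllability. This proves (11).

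**Step 3: the splitting.** By (11), we can select $\nu$ generators $v_i=(\lambda_iI-F)^{-1}Gw_i$ of $\mathcal V$ that span a complement of $\operatorname{im}J$. Put
$$V=[v_1\ \cdots\ v_\nu],\quad C_c=[w_1\ \cdots\ w_\nu],\quad A_c=\operatorname{diag}(\lambda_i),\quad \begin{bmatrix}Q\\R\end{bmatrix}=[J\ \ V]^{-1}.$$
Then $FV+GC_c=VA_c$. In the coordinates $\chi=Jx+Vx^c$, and with $u=d-C_cx^c$, the closed loop reads
$$x_{k+1}=Q(FJx_k+Gu_k),\qquad x^c_{k+1}=A_cx^c_k+R(FJx_k+Gu_k). \tag{13}$$
Take $A=QFJ$ and $B=QG$. Every $\chi$ is reachable from the origin, hence so is every $x$, and $(A,B)$ is controllable.

Choose $D_0\in\mathbb R^{(m-1)\times m}$ with kernel $\operatorname{span}w_0$, and define the output $y=(\mathbf e_n^\top x,\ D_0u)$. Since $RJ=0$, we have $RGw_0=0$ and $RFJ\mathbf e_i=0$ for $i<n$. Thus $R(FJx+Gu)=B_cy$ for some $B_c$, and (13) is a loop (2)–(3) with $D_c=0$. Moreover, $A\mathbf e_i=\mathbf e_{i+1}$ for $i<n$. The observability matrix of $(\mathbf e_n^\top,A)$ is therefore anti-triangular with ones on the anti-diagonal, so the plant is observable.

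**Step 4: the data.** On closed-loop trajectories of length $L$, consider the functional
$$\varphi=\bar\xi\chi_0+\sum_{k<L}\bar\eta_kd_k,$$
where the $\bar\eta_k$ are the coefficients of $\bar\eta$. It is nonzero because $p\neq0$. These trajectories are also freely parametrized by $(x_0,x_0^c,u_{[0,L-1]})$, so we can write
$$\varphi=\xi x_0+\xi^cx_0^c+\sum_{k<L}\eta_ku_k .$$
By (10), $\varphi$ takes the value $p(z)w/q(z)$ on the exponential trajectory $d_k=z^kw$, $\chi_k=z^k(zI-F)^{-1}Gw$.

For $(z,w)=(\lambda_i,w_i)$ this value is zero, while $x=0$, $u=0$ and $x_0^c=\mathbf e_i$. Hence $\xi^c=0$, and so $(\xi,\eta)\neq0$. Now take $z=\zeta$ and let $w$ be any column of $\hat D_\zeta$, for a design annihilated by $p$. This gives (8).

**Step 5: strictly proper plants.** Let $n\geqslant m$. If $b=0$ and $\nu\geqslant1$, then (12) and $\deg\tilde p<n+\nu\leqslant\deg p$ force $\phi=0$, so $\mathcal V=\mathbb R^{n+\nu}$. Thus, if $b=0$ or $\nu=0$, (11) holds for every $J$ of rank $n$.

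Let the columns of $J$ be a basis of the span of the first $i$ columns of $[G\ \ FG\ \ F^2G\ \cdots]$, with $i\geqslant m$ chosen so that this span has dimension $n$. Then $\operatorname{im}G\subseteq\operatorname{im}J$. Also, $\operatorname{im}J+\operatorname{im}FJ$ is spanned by the first $i+m$ columns, so its dimension is at most $n+m$. In Step 3 we now have $RG=0$ and $\operatorname{rank}RFJ\leqslant m$. Factor $RFJ=B_cC$ with $C\in\mathbb R^{m\times n}$, and take $y=Cx$. Step 4 is unchanged. ∎

### C. Proof of Theorem 1 and Remark 1

Let $\mathcal A=\mathcal A_{\bar\kappa}$, let $\mathcal Z_0$ be the set of lines saturated at depth $\bar\kappa$, and put $g_0=\prod_{\zeta\in\mathcal Z_0}(z-\zeta)$. This polynomial is real.

*1) Sufficiency.* Suppose that a loop with controller order at most $n_c$ gives uninformative data. Take $\xi,\eta,r$ from Appendix A, and let $q$ be the closed-loop characteristic polynomial. The polynomial row $p=q(\xi S_x+\eta S)$ has degree less than $\bar\kappa$, and $p\in\mathcal A$ by (8). From $p/q=(r/a)S$, we get
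$$r=\frac pq\,\big(aI+K\cdot aH\big).$$
The matrix $aH$ is polynomial, and neither $1/q$ nor $K$ has a pole in $\mathcal Z$. Since $p$ vanishes on $\mathcal Z_0$, so does $r$. By (9), $|\mathcal Z_0|<\kappa$.

*2) Necessity.* Suppose that $|\mathcal Z_0|<\kappa$. Then $\mathcal A\neq\{0\}$, since otherwise $\mathcal Z_0=\mathcal Z$ and $g_0\mathbf e_1^\top$ would belong to $\mathcal A$. A real vector space is not a finite union of proper subspaces. Hence some nonzero $p\in\mathcal A$ vanishes at no point of $\mathcal Z\setminus\mathcal Z_0$.

Let $g$ be the greatest common divisor of the entries of $p$. It is divisible by $g_0$ and has no root in $\mathcal Z\setminus\mathcal Z_0$. Therefore $g_0p/g$ belongs to $\mathcal A$, and its entries have greatest common divisor $g_0$. Lemma 2, applied to this row with $b=|\mathcal Z_0|$, shows that the design is not universal. ∎

*3) Remark 1.* In Lemma 2, the set $\Lambda$ does not depend on $p$, and the controller has the form $K=\sum_{\lambda\in\Lambda}M_\lambda/(z-\lambda)$ with real matrices $M_\lambda$. Replace the plant output by the stacked vector $(M_\lambda y)_{\lambda\in\Lambda}$, and use the fixed controller of Remark 1. The product $KH$ is unchanged, and hence so is $\Omega$. By (7), every pole of the new loop is a root of $q$ or an element of $\Lambda$, so the loop is stable. ∎

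### D. Proof of Theorem 2

*1) Lower bound on the size.* By Theorem 1, a universal design has $|\mathcal Z_0|\geqslant\kappa$. In particular,
$$\mathcal A_\kappa=\{0\}\quad\text{and}\quad\mathcal Z_0\neq\emptyset. \tag{14}$$
In parts 1 and 2 we allow complex coefficients in $\mathcal A_t$. This changes neither its dimension nor $\mathcal Z_0$. Let $s$ be the dimension of the span of $\mathcal A$ over the field $\mathbb C(z)$.

For $t<\bar\kappa$, the number $\dim\mathcal A_{t+1}-\dim\mathcal A_t$ is the dimension of the space of $z^t$-coefficients of rows in $\mathcal A_{t+1}$. Rows with independent leading coefficients are independent over $\mathbb C(z)$, so this number is at most $s$. By (14), $\dim\mathcal A\leqslant sn_c$, and (1) gives
$$EN\geqslant\Gamma\geqslant m\kappa+(m-s)n_c. \tag{15}$$

Next we show that $s\leqslant E$, by an exchange argument of the kind used for minimal polynomial bases [15]. Assume $s\geqslant1$. Choose $s$ rows of $\mathcal A$ that are independent over $\mathbb C(z)$ and have the least possible sum of degrees. Stack them as $P=g_0\tilde P$, where $\tilde P$ is polynomial. We claim that
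$$\operatorname{rank}\tilde P(\zeta)\hat D_\zeta=s\qquad(\zeta\in\mathcal Z_0). \tag{16}$$
Otherwise, $c\tilde P(\zeta)\hat D_\zeta=0$ for some $\zeta\in\mathcal Z_0$ and some constant row $c\neq0$. The polynomial row $cP/(z-\zeta)$ takes the value $g_0'(\zeta)c\tilde P(\zeta)$ at $\zeta$, so it belongs to $\mathcal A$. Substitute it for a row of highest degree among those with $c_i\neq0$. This preserves independence and lowers the sum of degrees, which is a contradiction.

Since $\mathcal Z_0\neq\emptyset$, (16) gives $s\leqslant E$. Now (15) gives the lower bound in (4).

This argument used only (14). If $n\geqslant m$, then (14) also follows from universality for strictly proper plants. Indeed, a nonzero element of $\mathcal A_\kappa$ is covered by Lemma 2 with $\nu=0$. If $\mathcal Z_0=\emptyset$, the necessity argument in Appendix C applies Lemma 2 with $b=0$.

*2) Lower bound on the number of lines.* Put $b=|\mathcal Z_0|$. We have $N\geqslant b\geqslant\kappa$, which settles the case $E=m$. Let $E<m$. If $s\leqslant m-E$, then $m-s\geqslant\max\{m-E,E\}$, and (15) gives the bound in (5). It remains to treat $m-E<s\leqslant E$, where we must show that $N\geqslant m\kappa/E+n_c$.

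Select $s$ columns of $P$ with a nonzero determinant. Consider the polynomial rows $f$ that are supported on the other $m-s$ columns and have degree at most
$$t=\Big\lfloor\frac{b(E-s)}{m-s}\Big\rfloor .$$
They form a space of dimension $(m-s)(t+1)>b(E-s)$. For each $\zeta\in\mathcal Z_0$, require that $f(\zeta)\hat D_\zeta$ lie in the row space of $\tilde P(\zeta)\hat D_\zeta$. By (16), this imposes at most $E-s$ linear conditions per line. Hence some $f\neq0$ satisfies all of them.

Let $h=\prod_{\zeta\in\mathcal Z\setminus\mathcal Z_0}(z-\zeta)$. By interpolation, there is a polynomial row $c$ of degree less than $b$ such that
$$p=hf+c\tilde P$$
satisfies $p(\zeta)\hat D_\zeta=0$ on $\mathcal Z_0$. The same holds on the other lines, where both $h(\zeta)$ and $\tilde P(\zeta)\hat D_\zeta$ vanish.

By the choice of its support, $f$ is not in the $\mathbb C(z)$-row space of $P$, so neither is $p$. Thus $p\notin\mathcal A$, which means that $\deg p\geqslant\bar\kappa$. Since $\deg(c\tilde P)<\bar\kappa$, we obtain $N-b+t\geqslant\deg(hf)\geqslant\bar\kappa$. Using $b\geqslant\kappa$ and $m-s<E$, we conclude that
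$$N\geqslant\bar\kappa+b\,\frac{m-E}{m-s}\geqslant\bar\kappa+\kappa\,\frac{m-E}{E}=\frac{m\kappa}E+n_c .$$

*3) Designs that attain the bounds.* For $E=m$, take $\hat D_\zeta=I$ on $\kappa$ lines. For $E<m$, we use the following fact.

> Let integers $0\leqslant e_\zeta=e_{\zeta^*}\leqslant\mu$ satisfy $\sum_\zeta e_\zeta\geqslant\mu\bar\kappa$. Then there are conjugate-symmetric matrices $\Delta_\zeta\in\mathbb C^{\mu\times e_\zeta}$ that have no nonzero annihilator of degree less than $\bar\kappa$.

To see this, first ignore the symmetry and fill the columns, line after line, with $\mathbf e_1,\dots,\mathbf e_\mu$ in cyclic order. Each unit vector then occurs on at least $\bar\kappa$ distinct lines, so there is no such annihilator. Hence some minor of order $\mu\bar\kappa$ of $[W_{\bar\kappa}(\zeta)\otimes\Delta_\zeta]_\zeta$ is a nonzero polynomial in the entries of the $\Delta_\zeta$. The symmetric choices form a real subspace whose complex span is the whole parameter space. The polynomial therefore does not vanish on all of them, which proves the fact.

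Now let $1\leqslant s\leqslant E$, $\mu=m-s$ and $1\leqslant e\leqslant\min\{E,\mu\}$. Choose disjoint conjugation-closed sets $\mathcal Z_1$ and $\mathcal Z_2$ with $\kappa$ and $N-\kappa$ lines, using the points $1$ and $-1$ for odd cardinalities. Put
$$\hat D_\zeta=\begin{bmatrix}I_s&0\\0&\Delta_\zeta\end{bmatrix},\ \ e_\zeta=E-s\ \ (\zeta\in\mathcal Z_1),\qquad \hat D_\zeta=\begin{bmatrix}0\\\Delta_\zeta\end{bmatrix},\ \ e_\zeta=e\ \ (\zeta\in\mathcal Z_2).$$
Suppose that
$$\kappa(E-s)+(N-\kappa)e\geqslant\mu\bar\kappa, \tag{17}$$
and choose the $\Delta_\zeta$ by the fact above, discarding any line with $\hat D_\zeta=0$. The last $\mu$ entries of every $p\in\mathcal A$ are then zero, and the first $s$ entries vanish on $\mathcal Z_1$. By Theorem 1, the design is universal.

For (4), take $s=E$, $e=1$ and $N-\kappa=(m-E)\bar\kappa$. The size is at most $E\kappa+(m-E)\bar\kappa=\Gamma^\star$. For (5), take $s=\min\{E,m-E\}$ and $e=E$. Then $\mu=\max\{m-E,E\}$, and (17) becomes $EN\geqslant m\kappa+\mu n_c$. ∎

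### E. Proof of Theorem 3

*1) Sufficiency.* Let $e=\min\{m,n_y+1\}\leqslant E$. To each set $\mathcal I$ of $e$ inputs, assign its own conjugation-closed set of at least $\kappa+n$ lines, and put $\hat D_\zeta=[\mathbf e_i]_{i\in\mathcal I}$ on these lines. Suppose that some loop gives uninformative data. With $\xi,\eta,r$ from Appendix A, let
$$T=\begin{bmatrix}r/a\\H\end{bmatrix}=\begin{bmatrix}\xi\\C\end{bmatrix}(zI-A)^{-1}B+\begin{bmatrix}\eta\\D\end{bmatrix},$$
and let $\rho\leqslant e$ be its rank over $\mathbb R(z)$.

Since $r\neq0$, some nonzero $\rho\times\rho$ minor of $T$ involves the first row. By the Schur complement formula, $a$ times this minor is a determinant with $n$ rows of degree one, one row of degree less than $L$, and otherwise constant rows. It is thus a nonzero polynomial of degree less than $\kappa$.

Choose $\mathcal I$ to contain the columns of this minor. At one of the lines $\zeta$ assigned to $\mathcal I$, neither $a$ nor the minor vanishes. At that line,
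$$r(\zeta)\neq0,\qquad\operatorname{rank}T(\zeta)\hat D_\zeta=\operatorname{rank}T(\zeta)=\rho .$$
From $\hat D_\zeta=\hat U_\zeta+K(\zeta)H(\zeta)\hat U_\zeta$, we get
$$T(\zeta)\hat D_\zeta=\big(I+T(\zeta)K(\zeta)[\,0\ \ I\,]\big)\,T(\zeta)\hat U_\zeta .$$
Hence $T(\zeta)\hat U_\zeta$ has rank $\rho$, and therefore the same image as $T(\zeta)$. Its first row is zero by (9). The first row of $T(\zeta)$ is then zero as well, contradicting $r(\zeta)\neq0$.

*2) Necessity.* Let $E<m$ and $E\leqslant n_y$, and take any design. A generic real matrix $G\in\mathbb R^{E\times m}$ has full row rank and satisfies $\operatorname{rank}G\hat D_\zeta=\operatorname{rank}\hat D_\zeta$ for all $\zeta$. Fix such a $G$ and a real unit vector $v\in\ker G$. Take the plant
$$H(z)=\operatorname{diag}(z^{-\nu_1},\dots,z^{-\nu_E})\,G,\qquad\nu_i\geqslant0,\quad\sum_i\nu_i=n.$$
Its shift-register realization is controllable.

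The matrices $H(\zeta)\hat D_\zeta$ and $\hat D_\zeta$ have the same row space. The equations $f_\zeta H(\zeta)\hat D_\zeta=v^\top\hat D_\zeta$ are therefore solvable, and their least-norm solutions $f_\zeta$ are conjugate-symmetric. Interpolate these by a real row $f$ that is a polynomial in $z^{-1}$ without constant term. Let $K=vf$, realized minimally.

Since $HK=0$, we have $S=I-KH$, and (7) places all closed-loop poles at the origin. Finally,
$$v^\top\hat U_\zeta=v^\top\hat D_\zeta-f(\zeta)H(\zeta)\hat D_\zeta=0 .$$
The data are therefore not informative. ∎

### F. Proof of Theorem 4

Let $\Pi_\zeta$ be the orthogonal projection onto $\operatorname{im}\hat D_\zeta$. If the data are uninformative, then (9) gives $r(\zeta)\Pi_\zeta=r(\zeta)(I-S(\zeta))\Pi_\zeta$ at every line. A design is therefore universal if every nonzero real row $r$ of degree less than $\kappa$ satisfies
$$\|r(\zeta)\Pi_\zeta\|>\delta\|r(\zeta)\|\quad\text{for some }\zeta\in\mathcal Z. \tag{18}$$

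*1) Proof of statement 1.* Let $Q\in\mathbb R^{m\times E}$ have orthonormal columns and rows of squared norm $\alpha$. The standard real harmonic frame is an example. Its columns have entries $\sqrt{2/m}\cos(2\pi il/m)$ and $\sqrt{2/m}\sin(2\pi il/m)$, $i=1,\dots,m$, for $1\leqslant l\leqslant\lfloor E/2\rfloor$, together with a constant column if $E$ is odd.

Let $\mathcal Z$ be the $N$-th roots of unity with $N=m\kappa$, and put $\hat D_\zeta=\operatorname{diag}(W_m(\zeta^\kappa))\,Q$. If $E$ divides $m$, take instead $N=m\kappa/E$ and $\hat D_\zeta=\sqrt\alpha\,I_E\otimes W_{m/E}(\zeta^\kappa)$.

In both cases, $\hat D_\zeta$ has orthonormal columns. Each entry of $r(\zeta)\hat D_\zeta$ is a polynomial in $\zeta$ of degree less than $N$, in which different entries of $r$ occupy disjoint sets of powers. Parseval's identity gives
$$\sum_\zeta\|r(\zeta)\Pi_\zeta\|^2=\alpha\sum_\zeta\|r(\zeta)\|^2>0 .$$
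Thus (18) holds when $\delta^2<\alpha$.

Conversely, if $EN<m\kappa$, then $\mathcal A_\kappa\neq\{0\}$ by (1). Lemma 2 with $n_c=0$ then gives uninformative data in a loop with $S=I$.

*2) Proof of statement 2.* We first find a direction that every line excites only weakly. The estimate is the Chernoff bound of [16], adapted to complex projections.

Put $\beta=\delta^2$, and let $v$ be uniform on the real unit sphere. Then $\|v^\top\Pi_\zeta\|^2=v^\top(\Re\Pi_\zeta)v$. The symmetric matrix $\Re\Pi_\zeta$ has eigenvalues $\mu_i\in[0,1]$ whose sum is at most $E$. Let $\gamma_i$ be independent standard Gaussian variables, and put $t=(\beta-\alpha)/(\beta(1-\beta))$. Markov's inequality gives
$$\Pr\big(\|v^\top\Pi_\zeta\|\geqslant\delta\big)\leqslant\mathbb E\exp\Big(\frac t2\sum_i(\mu_i-\beta)\gamma_i^2\Big)=\exp\Big(\frac12\sum_i\psi(\mu_i)\Big),$$
where $\psi(\mu)=-\log(1-t(\mu-\beta))$. This function is finite, convex and increasing on $[0,1]$, with $\psi(1)=\log\frac\beta\alpha$ and $\psi(0)=\log\frac{1-\beta}{1-\alpha}$. Hence
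$$\sum_i\psi(\mu_i)\leqslant E\psi(1)+(m-E)\psi(0)=-m\,\mathrm{KL}(\alpha\,\|\,\beta).$$
If $N$ is smaller than the right-hand side of (6), a union bound yields a real unit vector $v$ with $\max_\zeta\|v^\top\Pi_\zeta\|<\delta$.

Next we construct a loop that cancels this direction. Consider the peak functions
$$\phi_\zeta(z)=(\zeta/z)^{n+1}\Big(\frac{1+\zeta/z}2\Big)^{l},\qquad\zeta\in\mathcal Z .$$
As $l\to\infty$, the matrix $(\phi_\zeta(\zeta'))_{\zeta,\zeta'\in\mathcal Z}$ tends to the identity, and $\max_{\mathbb T}\sum_\zeta|\phi_\zeta|$ tends to one. For large $l$, there is thus a unique row $\tau=\sum_\zeta c_\zeta\phi_\zeta$ with $\tau(\zeta)=v^\top\Pi_\zeta$ on $\mathcal Z$, and it satisfies $\|\tau\|_\infty<\delta$. By uniqueness and conjugate symmetry, $\tau$ has real coefficients.

Choose integers $\nu_i\geqslant0$ with sum $n$, and take minimal realizations of
$$H=\operatorname{diag}(z^{-\nu_1},\dots,z^{-\nu_m}),\qquad K=\frac{v\,\tau H^{-1}}{1-\tau v}.$$
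By the maximum principle, $|\tau v|<1$ for $|z|\geqslant1$. The controller is therefore stable, and it is strictly proper because $\tau=O(z^{-n-1})$. We have $S=I-v\tau$ and $\det(I+KH)=1/(1-\tau v)$. Thus the loop is stable by (7), and $\|I-S\|_\infty<\delta$. Finally,
$$v^\top\hat U_\zeta=v^\top\hat D_\zeta-v^\top\Pi_\zeta\hat D_\zeta=0,$$
so the design is not universal.

*3) Proof of statement 3.* The lower bound is (6). For the upper bound, fix $\epsilon>0$ with $\beta_\epsilon=(\delta+4\epsilon)^2<1$.

We first choose the input directions by a standard random covering. For a fixed real unit vector $v$ and a uniformly random real orthogonal projection $\Pi$ of rank $E$, the variable $\|v^\top\Pi\|^2$ has the $\mathrm{Beta}(E/2,(m-E)/2)$ distribution. By Stirling's formula, its density at $x$ is $\exp(-\frac m2\mathrm{KL}(\alpha\|x)+O(\log m))$, uniformly on compact subsets of $(0,1)$. Integration over $[\beta_\epsilon,\beta_\epsilon+1/m]$ shows that $p_\epsilon=\Pr(\|v^\top\Pi\|\geqslant\delta+4\epsilon)$ satisfies
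$$-\log p_\epsilon\leqslant\tfrac m2\,\mathrm{KL}(\alpha\,\|\,\beta_\epsilon)+O(\log m). \tag{19}$$

The real unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^m$ points. Draw $n_\Pi=\lfloor m\log(3/\epsilon)/p_\epsilon\rfloor+1$ independent projections. Since $(3/\epsilon)^me^{-p_\epsilon n_\Pi}<1$, there is an outcome in which every net point has a projection of norm at least $\delta+4\epsilon$. For these projections,
$$\max_{i\leqslant n_\Pi}\|v^\top\Pi^{(i)}\|\geqslant\delta+3\epsilon\quad\text{for every real unit vector }v. \tag{20}$$

Next we choose the lines so that, on some of them, $r(\zeta)$ is nearly a multiple of a real row. Take $R>0$ with $2/(e^R-1)\leqslant\epsilon$, and consider the $\kappa$ intervals $[3Rl,3R(l+1)]$, $0\leqslant l<\kappa$. In the middle third of each, choose $n_\Pi$ distinct numbers $t$. For the $i$-th of them, use the line
$$\zeta=\frac{1+\sigma}{1-\sigma},\qquad\sigma=je^t,$$
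and its conjugate, with $\hat D_\zeta$ a real basis matrix of $\operatorname{im}\Pi^{(i)}$. This design has $N=2\kappa n_\Pi$ lines.

Let $r\neq0$ be real with $\deg r<\kappa$, and write
$$(1-\sigma)^{\kappa-1}\,r\Big(\frac{1+\sigma}{1-\sigma}\Big)=\sum_{k<\kappa}r_k\sigma^k .$$
The rows $r_k$ are real and not all zero. The convex piecewise affine function $t\mapsto\max_k(\log\|r_k\|+kt)$ has at most $\kappa-1$ breakpoints. On one of the $\kappa$ intervals, a single index $k_0$ therefore attains the maximum throughout. For $t$ in the middle third of that interval, comparison at $t\pm R$ gives
$$\|r_k\|e^{kt}\leqslant e^{-R|k-k_0|}\,\|r_{k_0}\|e^{k_0t}.$$

Put $v^\top=r_{k_0}/\|r_{k_0}\|$. At each of the $n_\Pi$ corresponding lines, $r(\zeta)=c_\zeta(v^\top+w_\zeta)$ with a scalar $c_\zeta\neq0$ and a row $w_\zeta$ of norm at most $\epsilon$. By (20), one of these lines satisfies
$$\|r(\zeta)\Pi_\zeta\|\geqslant|c_\zeta|(\delta+2\epsilon)>\delta|c_\zeta|(1+\epsilon)\geqslant\delta\|r(\zeta)\| .$$
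This is (18), so $N_\delta\leqslant2\kappa n_\Pi$. By (19), $\limsup m^{-1}\log N_\delta\leqslant\frac12\mathrm{KL}(\alpha_0\|\beta_\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎
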